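\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\tol}{\alpha_{\mathrm{tol}}}
\newcommand{\sgn}{\operatorname{sign}_{\tol}}
\renewcommand{\Pr}{\mathbb{P}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title[Sign coherence in TEAM-IV]
{A First-Order Proof of Sign Coherence in TEAM-IV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
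Instrumental-variable (IV) estimates can be biased when some instruments act
directly on the outcome. TEAM-IV searches for valid instruments by comparing
the signs of penalized direct-effect estimates within windows of candidates.
Its main theorem, due to Alberding and Breheny, says that the valid
instruments in a window asymptotically share one sign, read with a tolerance.
The original proof excludes distant competitors by comparing objective
values along a path of parameters. We give a shorter proof from the
first-order condition at the fitted point. The only property of the penalty
that it uses is a bound on the slope. The proof covers local as well as global
minimizers, and it needs neither a lower bound on the tuning parameter nor a
compact range for the estimated shift.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Instrumental Variables and Invalid Instruments}

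An instrument helps to identify the effect of an exposure on an outcome if it
predicts the exposure, is unrelated to hidden confounders, and has no effect
of its own on the outcome. In applications such as Mendelian randomization,
some candidates may fail the last requirement, and the analyst does not know
which. Their direct effects are then not identified without further
restrictions: a change in the causal coefficient can be offset by moving the
direct effects along the vector of first-stage coefficients.

\subsection{Existing Methods and TEAM-IV}

The sisVIVE estimator of \citet{kang2016} resolves this ambiguity with a lasso
penalty and a majority of valid instruments. \citet{guo2018} and
\citet{windmeijer2021} work with a plurality instead. \citet{lin2024} describe
the family of equivalent parameters and choose among them with the minimax
concave penalty (MCP) of \citet{zhang2010}.

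TEAM-IV \citep{alberding2026} orders the instruments by a ridge fit, runs an
MCP regression in overlapping windows of the ordered list, and forms candidate
valid sets by comparing the fitted signs. A window fit may move the valid
coefficients away from zero. The main theorem of that paper (Theorem~9.1,
window-level sign coherence) shows that it then moves them together.

\subsection{Existing Arguments}

The only earlier proof of this theorem that we know is the original one. It
rests on a localization lemma (Lemma~9.1 there). That lemma introduces a
compact path of parameters with equal fitted values, and bounds the objective
from below outside a tube around the path, uniformly along it. The bound
balances a quadratic term, a noise term and the height of the penalty, using a
suitable tube radius and the rate $n\lambda_n^2\to\infty$.

Our tool is the standard first-order condition for penalized least squares;
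see \citet[equation~(2.6)]{zhang2010} for the MCP. Its use to bound errors is
also well established. \citet{ewald2018} bound the distance between the lasso
and least squares in fixed dimension, and \citet{loh2015} bound the error of
all stationary points for nonconvex penalties. We claim no novelty for the
tool, and we prove the form that we need.

\subsection{Contributions}

We show that the localization lemma can be dispensed with. Once the fitted
causal coefficient is held fixed, a window fit is an ordinary penalized
regression with a full-rank design and a shifted target. Its first-order
condition is a linear equation for the error, and the resulting bound does not
depend on the shift. This proves the theorem under weaker hypotheses. The
shift, the error vector $\bh$ below, and the final passage from closeness to
signs are taken from \citet{alberding2026}; what we replace is the argument
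that $\bh$ is small. No outside result is used in the proof.

\section{Model and Window Fit}

The outcome $\y\in\mathbb R^n$, exposure $\mathbf d\in\mathbb R^n$ and
instruments $\Z\in\mathbb R^{n\times L}$ satisfy
\[
\y=\mathbf d\beta^\star+\Z\ba^\star+\boldsymbol\epsilon,
\qquad
\mathbf d=\Z\bg^\star+\boldsymbol\nu,
\]
with errors orthogonal to the instruments in expectation. Instrument $j$ is
valid if $\alpha_j^\star=0$. TEAM-IV replaces $\mathbf d$ by its projection
$\widehat{\mathbf d}_{\mathrm{hom}}$ onto the span of $\Z\one_L$.

Let $W\subseteq\{1,\ldots,L\}$ be a window of fixed size $w$, let $\Z_W$ hold
the corresponding columns $\z_j$, and put
$G_W^\star=\{j\in W:\alpha_j^\star=0\}$. Write $\widehat\bg_W$ for the
least-squares coefficient of $\widehat{\mathbf d}_{\mathrm{hom}}$ on $\Z_W$.
The residual and the objective in this window are
\[
\br(\ba,\beta)=\y-\Z_W(\ba+\widehat\bg_W\beta),
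\qquad
Q(\ba,\beta)=\frac1{2n}\|\br(\ba,\beta)\|_2^2
+\sum_{j\in W}p_{\lambda_n,\psi}(\alpha_j),
\]
where $p_{\lambda,\psi}(a)=\int_0^{|a|}(\lambda-x/\psi)_+\,dx$ is the MCP. The
integrand lies in $[0,\lambda]$, so $p_{\lambda,\psi}$ is $\lambda$-Lipschitz.

Throughout, $(\widehat\ba_W,\widehat\beta_W)$ is a measurable local minimizer
of $Q$; a global minimizer is a special case. We abbreviate
\[
\widehat\br=\br(\widehat\ba_W,\widehat\beta_W),
\qquad
\br^\star=\br(\ba_W^\star,\beta^\star).
\]
For a fixed $\tol>0$, the sign with tolerance $\sgn(x)$ equals $0$ on
$[-\tol,\tol]$ and the usual sign of $x$ elsewhere.

\section{Sign Coherence Within a Window}

\subsection{First-order condition}

\begin{lemma}[Residual bound]\label{lem:foc}
For every $j\in W$, we have $|\z_j^\top\widehat\br|/n\le\lambda_n$.
\end{lemma}

\begin{proof}
Adding a small $u$ to $\widehat\alpha_{W,j}$ cannot decrease $Q$, and it
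increases the penalty by at most $\lambda_n|u|$. Hence
\[
0\le-\frac un\,\z_j^\top\widehat\br+\frac{u^2}{2n}\|\z_j\|_2^2+\lambda_n|u|.
\]
Divide by $|u|$ and let $u\to0$ from each side.
\end{proof}

\subsection{Conditions and main result}

\begin{assumption}[Window conditions]\label{ass:window}
As $n\to\infty$:
\begin{enumerate}
\item[(i)] $\widehat\bg_W=c_W^{-1}\one_w$ for some scalar $c_W\ne0$;
\item[(ii)] for some constant $\kappa>0$,
$\Pr\{\lambda_{\min}(\Z_W^\top\Z_W/n)\ge\kappa\}\to1$;
\item[(iii)] $\|\Z_W^\top\br^\star/n\|_2\to0$ in probability;
\item[(iv)] $\lambda_n\to0$ in probability.
\end{enumerate}
\end{assumption}

\begin{assumption}[Separation from the thresholds]\label{ass:sep}
For some constant $\delta>0$, the shift
$\widehat t_W=(\widehat\beta_W-\beta^\star)/c_W$ satisfies
$\Pr\bigl\{\bigl||\widehat t_W|-\tol\bigr|>\delta\bigr\}\to1$.
\end{assumption}

\begin{theorem}[Sign coherence]\label{thm:main}
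Under Assumptions~\ref{ass:window} and~\ref{ass:sep},
\[
\Pr\bigl\{\sgn(\widehat\alpha_{W,j})=\sgn(-\widehat t_W)
\text{ for all }j\in G_W^\star\bigr\}\longrightarrow1.
\]
In particular, the probability that two valid instruments in $W$ receive
different signs with tolerance tends to zero.
\end{theorem}

\begin{proof}
Put $\bh=\widehat\ba_W-\ba_W^\star+\widehat t_W\one_w$. By (i),
$\widehat\bg_W(\widehat\beta_W-\beta^\star)=\widehat t_W\one_w$, so
$\Z_W\bh=\br^\star-\widehat\br$. Multiply this equation by $\Z_W^\top/n$. On
the event in (ii), Lemma~\ref{lem:foc} gives
\begin{equation}\label{eq:bound}
\kappa\|\bh\|_2
\le\Bigl\|\frac1n\Z_W^\top(\br^\star-\widehat\br)\Bigr\|_2
\le\Bigl\|\frac1n\Z_W^\top\br^\star\Bigr\|_2+\sqrt w\,\lambda_n .
\end{equation}
The right side tends to zero in probability by (iii) and (iv). Since
$h_j=\widehat\alpha_{W,j}+\widehat t_W$ for valid $j$, with probability tending
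to one we have
\[
|\widehat\alpha_{W,j}-(-\widehat t_W)|\le\|\bh\|_2\le\delta
<\bigl||\widehat t_W|-\tol\bigr|
\qquad\text{for all }j\in G_W^\star .
\]
The last quantity is the distance from $-\widehat t_W$ to the nearer of
$\pm\tol$, the only points at which $\sgn$ jumps. Thus $\sgn$ takes the same
value at $\widehat\alpha_{W,j}$ and at $-\widehat t_W$.
\end{proof}

\subsection{Relation to the original statement}

Theorem~\ref{thm:main} contains Theorem~9.1 of \citet{alberding2026}, whose
$\kappa_{Z,W}$ and $\br_W^{(0)}$ are our $\kappa$ and $\br^\star$. The
conclusions agree, as do conditions (i), (ii) and
Assumption~\ref{ass:sep}. The remaining hypotheses compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & Original theorem & Theorem~\ref{thm:main}\\
\hline
Estimator & global minimizer & any local minimizer\\
Score $\|\Z_W^\top\br^\star/n\|_2$ & $O_p(n^{-1/2})$ & $o_p(1)$\\
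Tuning & $\lambda_n\to0$, $n\lambda_n^2\to\infty$ & $\lambda_n=o_p(1)$\\
Concavity & fixed $\psi>1$ & any $\psi>0$\\
Range of $\widehat t_W$ & compact, with probability $\to1$ & no bound required\\
\hline
\end{tabular}
\end{center}
The original statement also takes $G_W^\star$ to be nonempty, and fixes a
constant $M$ that does not enter its conclusion. The original proof shows that
$\|\bh\|_2=O_p(\lambda_n)$. Under the same hypotheses, \eqref{eq:bound}
recovers this rate in the form
$\|\bh\|_2\le\{\sqrt w/\kappa+o_p(1)\}\lambda_n$.

\subsection{Implications for team construction}

In each window, TEAM-IV scores a pair of instruments $+1$ if both signs are
zero, $0$ if they agree and are nonzero, and $-1$ if they differ. Suppose that
signs are read with tolerance, and that the assumptions hold in each of a fixed
finite family of windows. By a union bound, with probability tending to one, no
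pair of valid instruments is scored $-1$ in any of them.

\section{Discussion}

Sign coherence does not depend on which shift the penalty selects. The proof
never varies $\widehat\beta_W$ and never compares one shift with another, so the
nonconvexity of the MCP plays no role. This has a practical benefit, because
coordinate descent for the MCP \citep{breheny2011} need not reach a global
minimum. Lemma~\ref{lem:foc} only requires that no small change in a single
direct effect lower the objective. The proof also applies unchanged to any
other $\lambda_n$-Lipschitz penalty, such as the lasso or SCAD.

The result shares the limitations of the original. Condition (i) is an exact
identity in the sample, which can fail for a proper window, and (iii) can fail
when the window omits invalid instruments correlated with those inside it. The
theorem also says nothing about whether a valid pair receives a positive total
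score, which team formation requires.

\appendix

\section{Ridge ordering}

The other theoretical result of \citet{alberding2026}, Proposition~8.1 and its
extension to several invalid levels, concerns the population ridge fit. It is
not needed for Theorem~\ref{thm:main}. For completeness we record their
calculation, applied here to an arbitrary pair of coordinates. This makes their
preliminary symmetry and uniqueness argument unnecessary. Write $(Y,\z)$ for the
outcome and the instrument vector of one observation.

\begin{proposition}
Suppose that $\bg^\star=\gamma_0\one_L$ and
$\bS:=\mathbb E[\z\z^\top]=(1-\rho)\mathbf I_L+\rho\one_L\one_L^\top$ with
$0\le\rho<1$. For $\lambda\ge0$ and $b\in\mathbb R$, let $(\ba,\beta)$ minimize
$\frac12\mathbb E[(Y-\z^\top\ba-b\beta\,\z^\top\one_L)^2]+\lambda\|\ba\|_2^2$.
Then, for all $j$ and $k$,
\[
\alpha_j-\alpha_k=\frac{1-\rho}{1-\rho+2\lambda}\,(\alpha_j^\star-\alpha_k^\star).
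\]
Hence sorting by $\alpha_j$ places the valid instruments consecutively.
\end{proposition}

\begin{proof}
Since $\mathbb E[\z Y]=\bS(\ba^\star+\beta^\star\gamma_0\one_L)$, the
first-order condition in $\ba$ is $\bS\mathbf v=2\lambda\ba$, where
$\mathbf v=\ba^\star-\ba+(\beta^\star\gamma_0-b\beta)\one_L$. Subtracting row
$k$ from row $j$ gives
\[
(1-\rho)\{(\alpha_j^\star-\alpha_k^\star)-(\alpha_j-\alpha_k)\}
=2\lambda(\alpha_j-\alpha_k),
\]
which rearranges to the claim.
\end{proof}

\end{document}
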